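# Minimum Keys to Zero-One Threshold Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how many examples a teacher needs for each individual threshold function with weights 0 and 1. Shinohara and Miyano gave a key of size at most $2n$ to every such function of $n$ arguments. For the function "at least $k$ of these $r$ variables", put $s=\min(k,r-k+1)$. We show that the minimum size of a key is
$$\frac rs+(2+o(1))\frac{\log s}{\log\log s}$$
as $s\to\infty$, uniformly in $r$ and $n$. Such keys can be made in polynomial time. Thus majority, and almost every other concept in the class, can be taught to all consistent learners with a sublogarithmic number of examples.

**Keywords:** Teaching, Key, Teaching Dimension, Threshold Function, Indecomposable Hypergraph.

## 1 Introduction

A key to a concept is a set of examples with which no other concept of the class is consistent. Shinohara and Miyano [17] introduced this notion. Their example of a class that is easy to teach but hard to learn was THRESHOLD, the class of threshold functions with weights 0 and 1. Their keys spend one or two examples on each variable. We ask how large a minimum key to each of these functions really is.

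Results on neighbouring classes suggest a linear answer. A monotone monomial needs an example for each of its variables [10]. With real weights, every threshold function needs at least $n+1$ examples [6], and the average is at most $2n$ [5]. Membership query algorithms for zero-one weights [13] also produce keys, but by counting they must ask $\Omega(n)$ queries on most targets. We know of no earlier sublinear bound for a typical member of THRESHOLD.

The answer has two parts. One is a covering cost $r/s$. The other is an arithmetic cost, which depends asymptotically on $s$ alone. We prove that the minimum size is
$$\frac rs+\frac{2\log s}{\log\log s-\log\log\log s+\gamma},\qquad -1-o(1)\le\gamma\le1+o(1),$$
and that both ends of the range of $\gamma$ occur (Theorem 3). A typical concept therefore needs $(2+o(1))\log n/\log\log n$ examples, although the class has more than $2^n$ members. The average over the class is $(2+o(1))\ln n$.

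The closest earlier technique is that of Alon and Vũ [3], who built on Håstad [11]. They showed that indecomposable regular hypergraphs on $m$ vertices have maximum degree $m^{(1/2+o(1))m}$, and that $m$ weighings can test that many coins for equality. Related bounds are in [1], and the corresponding zero-sum problem is studied in [14].

A key raises three further difficulties. Examples impose inequalities rather than equations. The numbers $r$ and $k$ are prescribed exactly. Finally, the covering cost may be arbitrarily larger than the arithmetic cost, so estimates in terms of the total number of examples do not detect the latter. Theorems 1 and 2 overcome these difficulties. To locate $\gamma$ we also need estimates of the kind in [1, 3] without their exponential losses, and we prove these as auxiliary propositions.

## 2 Preliminaries on Keys

Logarithms are to base 2. We identify a bit vector of length $n$ with a subset of $\{1,\ldots,n\}$, and write $\mathbf 1$ for an all-one vector.

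**Definition 1** ([17]) For $J\subseteq\{1,\ldots,n\}$ and $0\le k\le|J|$, the function $Th_k(J)$ has value 1 on $x$ if and only if $|x\cap J|\ge k$. Let $\mathcal T_n$ consist of these functions and the constant 0. A *key* to $f\in\mathcal T_n$ is a set of points on which no other member of $\mathcal T_n$ agrees with $f$. Its minimum size is denoted by $\kappa(f)$.

The constant 0 represents the members of THRESHOLD of other arities, all of which are excluded by one positive example.

Throughout, $f=Th_k(J)$, $r=|J|$, $1\le k\le r$ and $s=\min(k,r-k+1)$. Complementing the inputs and the output permutes $\mathcal T_n$ and sends $f$ to $Th_{r-k+1}(J)$. In estimating $\kappa(f)$ we therefore assume
$$k=s,\qquad r\ge2k-1.$$

**Definition 2** A *standard sample* consists of some $k$-subsets $P$ of $J$ and some $(k-1)$-subsets $N$ of $J$. Each $P$ is a positive example. Each $N$ stands for the negative example $N\cup(\{1,\ldots,n\}\setminus J)$. A set $D\subseteq J$ is *removable* if
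$$|D\cap P|\le|D\cap N|\quad\text{for all $P$ and $N$ in the sample.}\tag{1}$$
A subset of $J$ is *pinned* if it is disjoint from every removable set.

A pinned set stays pinned when examples are added.

**Proposition 1** Some minimum key to $f$ is a standard sample. A standard sample is a key if and only if $J$ is pinned.

**Proof** All members of $\mathcal T_n$ are monotone. So a key remains a key when its positive examples are shrunk to minimal positive examples and its negative examples are enlarged to maximal negative examples. This gives the first claim.

If a standard sample lacks one of the two kinds of examples, it is not a key and $J$ is not pinned. Suppose it has both. If $Th_l(K)$ is consistent with it and $D=J\setminus K$, then for all $P$ and $N$,
$$k-|D\cap P|\ \ge\ l\ >\ k-1-|D\cap N|+|K\setminus J|.$$
Hence $D$ is removable. If $J$ is pinned, then $D=\emptyset$, and the display gives $K=J$ and $l=k$.

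Conversely, let $D\neq\emptyset$ be removable and put $c=\max_P|D\cap P|$. Then $Th_{k-c}(J\setminus D)$ is consistent with the sample. It differs from $f$, which depends on every variable of $J$. □

We shall use two operations on standard samples.

*Doubling.* Let $F$ be pinned, with $|F|\le k-1$. Choose disjoint $U,B\subseteq J\setminus F$ with $|U|=|F|+1$ and $|B|=k-1-|F|$. This is possible because $r\ge2k-1$. Add $P=U\cup B$ and $N=F\cup B$. By (1), the set $F\cup U$ of size $2|F|+1$ is pinned.

*Closing.* If $k-1$ variables are pinned, add them as a set $N$. By (1), every $P$ in the sample is then pinned, as is every $P$ added later.

**Proposition 2** $\lceil r/s\rceil+1\le\kappa(f)\le\lceil r/s\rceil+1+2\lceil\log s\rceil$.

**Proof** A variable lying in no $P$ is removable, and a negative example is needed. This gives the lower bound. For the upper bound, double $\lceil\log k\rceil$ times starting from $\emptyset$, close, and cover $J$ by positive examples. □

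This already gives keys of logarithmic size to majority. The next two sections determine the true cost beyond $r/s$.

## 3 Examples a Teacher Cannot Save

**Definition 3** Let $M$ be a 0/1 matrix with $m$ rows and $R$ columns. A set of columns is *regular of degree $c$* if every row has exactly $c$ ones in it. We call $M$ *indecomposable of degree $k\ge1$* if the set of all columns is regular of degree $k$ and no nonempty proper subset is regular. Its *width* is $\rho=R/k$ and its *excess* is $\eta=m-\rho$.

Such a matrix has no zero column. If column $j$ has $w_j$ ones, then
$$\sum_j(w_j-1)=\eta k.\tag{2}$$

**Proposition 3** There is an indecomposable matrix of degree $s$ with $\kappa(f)$ rows and $r+1$ columns.

**Proof** Take as rows the incidence vectors of the sets $P$ and $N$ of a minimum standard key. Append a column with ones exactly in the rows $N$. All row sums are now $k$. The complement of a regular set is regular. So if there were a nonempty proper regular set, there would be one avoiding the new column. That set would be removable, contrary to Proposition 1. □

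Our aim is to bound the degree in terms of the excess alone. Fix an indecomposable $M$, and consider the polytope
$$\Pi=\{\xi\in\mathbb R^R\mid \xi\ge0,\ M\xi=\mathbf 1\}.$$
Its points satisfy $\xi_j\le1$ and $1\le|\xi|\le m$, where $|\xi|=\sum_j\xi_j$. For a vertex $\xi$, let $\operatorname{den}\xi$ be the least common denominator of its coordinates. Put
$$\Phi(x)=(x/4)^{x/2},\qquad\Psi(x)=(x+1)^{(x+1)/2}.$$

**Proposition 4** Every vertex $\xi$ of $\Pi$ satisfies
$$\operatorname{den}\xi\le2\sqrt{m+1}\,\frac{\Phi(m)}{\Phi(|\xi|)}\qquad\text{and}\qquad\operatorname{den}\xi\le2\Psi(m-|\xi|).$$

**Proof** Restrict $\xi$ to its support, of size $t$, and put $\tau=|\xi|$. The corresponding columns are independent. They therefore contain a nonsingular $t\times t$ submatrix $Q$. We have $Q\xi=\mathbf 1$ and $\operatorname{den}\xi\le|\det Q|$. If column $j$ of $Q$ has $a_j$ ones, then $\sum_j\xi_ja_j=t$.

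Apply the linear map which fixes $\mathbf 1^\perp$ and multiplies $\mathbf 1$ by $(t+1)^{-1/2}$. The image of column $j$ has squared length
$$a_j-\frac{a_j^2}{t+1}\le\min\Big(a_j,\frac{t+1}4\Big)\le a_j^{\xi_j}\Big(\frac{t+1}4\Big)^{1-\xi_j}.$$
Hadamard's inequality and the weighted arithmetic-geometric mean inequality give
$$|\det Q|\le\sqrt{t+1}\,\Big(\frac t\tau\Big)^{\tau/2}\Big(\frac{t+1}4\Big)^{(t-\tau)/2}.\tag{3}$$
The right side is at most $2\sqrt{t+1}\,\Phi(t)/\Phi(\tau)$. Since $\Phi$ is nondecreasing on the positive integers, the first bound follows.

For the second bound, as long as $Q$ has a column with a single 1, delete that column, the row of that 1, and the corresponding coordinate of $\xi$. This preserves $|\det Q|$ and the equation $Q\xi=\mathbf 1$, and does not increase $t-\tau$. If nothing remains, then $|\det Q|=1$. Otherwise the final system has $t\ge2\tau$. Put $\delta=t-\tau\le m-|\xi|$, where $|\xi|$ refers to the original vertex. Then $\tau\le\delta$, so $t\le2\delta$ and $(1+\delta/\tau)^\tau\le2^\delta$. By (3),
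$$|\det Q|\le\sqrt{2\delta+1}\,(\delta+\tfrac12)^{\delta/2}\le2\Psi(\delta).\qquad\square$$

The point $\mathbf 1/k$ lies in $\Pi$. Write it as a convex combination $\sum_i\pi_i\xi^i$ of vertices. The next proposition bounds $k$ without a loss depending on the number of these vertices. It uses the following theorem.

**Haxell's theorem** ([12]) Let $\mathcal F_1,\ldots,\mathcal F_p$ be finite families of nonempty sets of size at most $q$. Suppose that for every nonempty $I\subseteq\{1,\ldots,p\}$, any set meeting all members of $\bigcup_{i\in I}\mathcal F_i$ has more than $(2q-1)(|I|-1)$ elements. Then one can choose pairwise disjoint sets, one from each family.

Rounding a fractional solution by this theorem is an idea of [7]. The conditioning below is akin to the passage to a spread family in [4].

**Proposition 5** The number $\Lambda=k\sum_i\pi_i/\operatorname{den}\xi^i$ is less than $200m^9$.

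**Proof** Put $H=5m^4$, and suppose $\Lambda\ge200m^9=8H^2m$. Let $\mu$ be the distribution which picks the integer vector $g=(\operatorname{den}\xi^i)\xi^i$ with probability $k\pi_i/(\Lambda\operatorname{den}\xi^i)$. Then $\mathbf Eg=\mathbf 1/\Lambda$, and $Mg$ is always a positive integer multiple of $\mathbf 1$.

The vector $g$ has at most $m$ nonzero entries, each at most $m^{m/2}<2^{m^2}$. Expand it in binary as $g=\sum_{0\le b<m^2}2^b\mathbf 1_{S_b(g)}$, where each $S_b(g)$ is a set of columns. Let
$$\varphi(g)=\big(M\mathbf 1_{S_b(g)}\big)_{b}\in\{0,\ldots,m\}^{m^3}.$$
Take independent samples $g^1,g^2,\ldots$ from $\mu$. Put $Y_h=\sum_{j\le h}\varphi(g^j)$ and $p_h=\max_y\Pr(Y_h=y)$. Then $p_0=1$ and $p_H\ge(Hm+1)^{-m^3}>2^{-H}$. So an $h\in\{0,\ldots,H\}$ maximizing $2^hp_h$ is positive. Fix this $h$, and a value $y=(y_b)_b$ attaining $p_h$.

Condition on $Y_h=y$. Since $p_{h-1}\le2p_h$, the law of each of $g^1,\ldots,g^h$ is pointwise at most $2\mu$. Similarly, the joint law of any two of them is at most $4(\mu\times\mu)$. Under $\mu\times\mu$, the two supports meet with probability at most $m/\Lambda$. Hence the conditional probability that some two supports meet is at most $2h^2m/\Lambda\le1/2$.

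Condition further on the supports being pairwise disjoint. From now on all probabilities refer to this distribution, under which each $g^j$ has law at most $4\mu$. The random set $T_b=\bigcup_{j\le h}S_b(g^j)$ has size at most $hm$ and satisfies $M\mathbf 1_{T_b}=y_b$. For every column $v$,
$$\sum_b2^b\Pr(v\in T_b)=\sum_{j\le h}\mathbf Eg^j_v\le\frac{4h}\Lambda\le\frac1{2hm}.\tag{4}$$

For each $b$ with $y_b\ne0$, take $2^b$ copies of the family of possible values of $T_b$. If a set $U$ meets every possible value of $T_b$, then $\sum_{v\in U}\Pr(v\in T_b)\ge1$. By (4), a set meeting all members of $a$ of our families therefore has at least $2hma$ elements. Haxell's theorem gives disjoint representatives.

Their union $Z$ satisfies
$$M\mathbf 1_Z=\sum_b2^by_b=M(g^1+\cdots+g^h)$$
for every possible outcome. Thus $Z$ is regular of some degree $c\ge1$. Taking expectations and using (4), we get $c\le k/(2hm)<k$. This contradicts indecomposability. □

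**Theorem 1** Let $M$ be indecomposable of degree $k$, with $m$ rows, width $\rho$ and excess $\eta$. Then:

(a) $k\le400m^9\sqrt{m+1}\,\Phi(m)/\Phi(\rho)$.

(b) $k\le C_0E^{E/2+19}$, where $E=\eta+3$ and $C_0$ is an absolute constant.

**Proof** (a) We have $\sum_i\pi_i|\xi^i|=\rho$, and $\Phi$ is convex. Hence $\sum_i\pi_i\Phi(|\xi^i|)\ge\Phi(\rho)$. Combine this with Proposition 5 and the first bound of Proposition 4.

(b) The nonnegative numbers $m-|\xi^i|$ have mean $\eta$ under $\pi$. Those not exceeding $\eta+1$ thus have total weight at least $1/(\eta+1)$. Proposition 5 and the second bound of Proposition 4 give
$$k\le400m^9(\eta+1)\Psi(\eta+1).\tag{5}$$
It remains to remove the dependence on $m$.

Call a column *private* if it has a single 1, and *shared* otherwise. By (2), the shared columns contain at most $2\eta k$ ones. Call a row *heavy* if more than $k/E$ of its ones lie in shared columns. If there is no such row, declare one row heavy. There are at most $2E^2$ heavy rows. Let $M'$ consist of the heavy rows, with zero columns deleted.

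We claim that $M'$ has no regular set $Z$ of degree $c\in[k/E,\ k-k/E]$. Suppose it does, and consider a row of $M$ which is not heavy. Its ones in $Z$ lie in shared columns, so there are at most $k/E\le c$ of them. It also has at least $k-k/E\ge c$ private columns. Adding some of these raises its sum to exactly $c$ and affects no other row. Doing this for all such rows gives a regular set of degree $c$ in $M$, which is impossible.

Partition the columns of $M'$ into minimal nonempty regular sets. If all parts had degree below $k/E$, some union of parts would have degree in $[k/E,2k/E)$. Since $E\ge3$, this contradicts the claim. So some part has degree $k'\ge k/E$, and the claim then gives $k'>k-k/E\ge2k/3$.

This part is an indecomposable matrix with at most $2E^2$ rows. By (2), its excess is at most $\eta k/k'\le\eta+1$. Applying (5) to it yields
$$k\le600(2E^2)^9\,E\cdot E^{E/2}.\qquad\square$$

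Part (b) says that the covering examples, however many they are, cannot absorb the arithmetic cost.

## 4 Making a Small Key

The following subsections establish these facts in turn.

- A few equations with small coefficients can have only very large nonzero integer solutions.
- A teacher can turn such equations into a key at about one extra example per equation.
- The resulting keys match Theorem 1.
- Almost all concepts have keys of sublogarithmic size.

### 4.1 Equations with only large solutions

We adapt the construction of Håstad [11] and Alon and Vũ [3], which is sharp when the order is a power of two. The ordering of subsets and the perturbed characters below come from their work. To reach every order without an exponential loss, we use vector-valued unknowns and a symmetric Hadamard matrix with constant diagonal (cf. [9]).

**Proposition 6** Let $\sigma\in\{1,2\}$. For every large $m$ there is an $m\times(m+1)$ matrix $A$ of rank $m$, computable in time polynomial in $m$, with the following properties.

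(a) Its entries lie in $\{0,\pm1\}$ if $\sigma=1$, and in $\{0,1\}$ if $\sigma=2$.

(b) Every nonzero integer solution of $Au=0$ has $\|u\|_1\ge(m/\sigma^2)^{m/2}2^{-o(m)}$.

**Proof** Let $G$ be a Hadamard matrix of order $g\ge4$ and put $t=g^2$. Identify $\mathbb R^t$ with the $g\times g$ matrices, and let $H$ be the operator $X\mapsto GX^{\mathsf T}G$. Its entries are $H_{(i,j),(i',j')}=G_{ij'}G_{i'j}$. So $H$ is a symmetric $\pm1$ matrix with ones on the diagonal.

We have $H(YG)=gY^{\mathsf T}G$. Let $Y$ run through the matrix units $E_{ii}$ and the matrices $E_{ij}\pm E_{ji}$ with $i<j$. The matrices $YG$ then form a basis $v_1,\ldots,v_t$ of eigenvectors, with entries in $\{0,\pm1\}$ and eigenvalues $\pm g$.

Order the subsets of $\{1,\ldots,d\}$ as $\alpha_1,\ldots,\alpha_{2^d}$, by nondecreasing size, so that $|\alpha_{i+1}\setminus\alpha_i|=1$. To do this, use a revolving-door order [15] within each size, relabelled to begin at a superset of the preceding set.

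Our unknowns are vectors $X(\omega)\in\mathbb R^t$ for $\omega\in\{\pm1\}^d$. Put $\chi_\alpha(\omega)=\prod_{j\in\alpha}\omega_j$ and $\hat X(\alpha)=\sum_\omega\chi_\alpha(\omega)X(\omega)$. For $i<2^d$, write $\beta=\alpha_i$ and $\alpha=\alpha_{i+1}$, and define
$$\psi_i=2^{-|\alpha|}\sum_{\delta\subseteq\alpha\cap\beta}(\chi_{\beta\setminus\delta}-\chi_{\alpha\setminus\delta})=\frac{\chi_\beta-\chi_\alpha}2\prod_{j\in\alpha\cap\beta}\frac{1+\omega_j}2.\tag{6}$$
Impose the $t$ equations
$$H\hat X(\beta)-\sigma\sum_\omega\psi_i(\omega)X(\omega)=0.\tag{7}$$
Each value $\psi_i(\omega)$ is either $0$ or $\chi_\beta(\omega)$, and $H$ has ones on the diagonal. So the coefficients in (7) lie in $\{0,\pm1\}$ if $\sigma=1$, and in $\{\pm1\}$ if $\sigma=2$.

Fix an eigenvector $v_p$ and put $y_i=v_p\cdot\hat X(\alpha_i)$. The sets indexing the characters in the sum in (6) are distinct, and all except $\alpha$ precede $\alpha$. Taking the inner product of (7) with $v_p$ gives
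$$y_{i+1}=\pm\lambda_iy_i+\sum_{j\le i}\varepsilon_{ij}y_j,\qquad\lambda_i=g2^{|\alpha_{i+1}|}/\sigma\ge4,\quad\varepsilon_{ij}\in\{0,\pm1\}.$$
If $y_1=0$, all $y_i$ vanish. In general, induction gives $\sum_{j\le i}|y_j|\le2|y_i|$ and $|y_{i+1}|\ge(\lambda_i-2)|y_i|$. Since $\lambda_i-2\ge(g-2)2^{|\alpha_{i+1}|}/\sigma$, we obtain
$$|y_{2^d}|\ge\Gamma|y_1|,\qquad\Gamma=\Big(\frac{g-2}\sigma\Big)^{2^d-1}2^{d2^{d-1}}.$$

Now add unknowns $\zeta_0,\ldots,\zeta_t$ and the $2t$ equations
$$\zeta_{p-1}=v_p\cdot\hat X(\alpha_1),\qquad\zeta_p=v_p\cdot\hat X(\alpha_{2^d})\qquad(1\le p\le t).\tag{8}$$
Their coefficients lie in $\{0,\pm1\}$. There is one more unknown than there are equations. If $\zeta_0=0$, then $v_p\cdot\hat X$ and $\zeta_p$ vanish successively for all $p$, so the solution is zero. Hence the equations are independent, and every nonzero integer solution has $|\zeta_t|\ge\Gamma^t|\zeta_0|\ge\Gamma^t$.

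For $\sigma=2$ we must make the coefficients 0 and 1. Let $\Sigma$ be the sum of all coordinates of all $X(\omega)$. Add unknowns $z,z'$ with equations $z+z'+\Sigma=0$ and $z=z'$. Replace each equation $a\cdot X=0$ of (7) by $\frac12(a+\mathbf 1)\cdot X+z=0$. The equation $z=z'$ and those in (8) have the form $S=S'$, where both sides are sums of distinct unknowns. Replace each by $S+w=0$ and $S'+w=0$, with a new unknown $w$. All new unknowns are determined by the old ones, so the conclusions of the last paragraph persist.

In both cases there are at most $t(2^d+3)+3$ equations. Choose $d$ with $\sqrt m\le2^d<2\sqrt m$. Let $g$ be largest such that $g-1$ is a prime congruent to 3 modulo 4 and $g^2(2^d+3)+3\le m$. Paley's construction [16] supplies $G$. Pad the system to $m$ equations by adding new unknowns set equal to 0.

By the prime number theorem for progressions, with its classical error term [8], the interval $[x-x/\log^2x,\ x]$ contains such a prime for every large $x$. So $g=\Theta(m^{1/4})$, and $m_0=t2^d$ equals $m-O(m/\log^2m)$. Therefore
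$$\Gamma^t\ge(m_0/\sigma^2)^{m_0/2}(1-2/g)^{m_0}g^{-t}=(m/\sigma^2)^{m/2}2^{-o(m)}.\qquad\square$$

### 4.2 From equations to a key

The teacher represents each unknown by a block of variables. The blocks are nearly proportional to a solution, but too small to contain one.

**Theorem 2** Let $C$ be a $\{0,\pm1\}$ matrix with $\ell$ columns and $p+q$ rows, where $p\ge0$, $q\ge1$, and the first $p$ rows are 0/1 vectors. Suppose that $\{z\in\mathbb R^\ell\mid Cz\le0\}$ is a line, and that every nonzero integer point $u$ on it has $\|u\|_1\ge s$. Then
$$\kappa(f)\le p+q+\max(q,\ r/s)+O(\log(2\ell q)).$$
A key within this bound can be made from $C$, $J$ and $k$ in polynomial time.

**Proof** If $k<8q(\ell+1)$, use Proposition 2. So assume $k\ge8q(\ell+1)$.

Let $u$ generate the integer points of the line. Both $u$ and $-u$ satisfy the inequalities, so $Cu=0$. Negate the columns with $u_j<0$, so that $u\ge0$. Write row $i$ as $C_i^+-C_i^-$ with 0/1 vectors $C_i^\pm$. For every $i\le p$ we take $C_i^-$ to be the indicator of the negated columns.

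Put
$$\theta=\frac k{2q\|u\|_1}\le\frac12,\qquad x_j=\lfloor\theta u_j\rfloor.$$
Since $Cx=C(x-\theta u)$, we have $|(Cx)_i|\le\ell$ for every $i$.

Pin a set $F$ of size $2\ell+1$ by doubling. Choose disjoint blocks $W_1,\ldots,W_\ell\subseteq J\setminus F$ with $|W_j|=x_j$. Their union $W$ satisfies $k/(2q)-\ell\le|W|\le k/(2q)$. The set $J'=J\setminus(F\cup W)$ has at least $k$ elements.

Let $Q_i^\pm$ be the union of the blocks selected by $C_i^\pm$. Then $|Q_i^+|-|Q_i^-|=(Cx)_i$. Choose $F_i^\pm\subseteq F$ and $B_i\subseteq J'$ with
$$|F_i^-|=\ell,\qquad|F_i^+|=\ell+1-(Cx)_i,\qquad|B_i|=k-1-\ell-|Q_i^-|\ge k-k/q.$$
Add the examples
$$P_i=Q_i^+\cup F_i^+\cup B_i,\qquad N_i=Q_i^-\cup F_i^-\cup B_i,$$
which have sizes $k$ and $k-1$.

For $i\le p$, use the same $F_i^-$ and the same $B_i$. These $N_i$ then coincide, so we have added at most $p+1+2q$ examples. For $i>p$, choose each $B_i$ from elements not used by earlier such sets, as long as any remain. These $q$ sets cover at least $\min(|J'|,(q-1)k)$ elements of $J'$.

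Let $D$ be removable and put $z_j=|D\cap W_j|$. Since $D\cap F=\emptyset$,
$$(Cz)_i=|D\cap P_i|-|D\cap N_i|\le0\quad\text{for all }i.$$
So $z$ is an integer multiple of $u$. But $0\le z\le x\le u/2$, and hence $z=0$. Thus $F\cup W$ is pinned, and it has at least $k/(2q)$ elements.

After at most $\lceil\log 2q\rceil$ more doublings we can close. This pins every $P_i$, and so every $B_i$. At most $\max(0,r-(q-1)k)$ variables remain unpinned. Cover them with at most $\max(0,r/k-q)+2$ positive examples. By Proposition 1 the sample is now a key, and adding up gives the bound. The vector $u$ is found by Gaussian elimination, and all other steps are explicit. □

An inequality with coefficients 0 and 1 thus costs one example. One with coefficients $0,\pm1$ costs two, but one of the two also does the work of a covering example. This distinction produces the two values of $\gamma$ below.

### 4.3 The size of a minimum key

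For $s\ge5$, define $\gamma(f)$ by
$$\kappa(f)=\frac rs+\frac{2\log s}{\log\log s-\log\log\log s+\gamma(f)}.$$
This is possible because $\kappa(f)>r/s$.

**Theorem 3** As $s\to\infty$, the following hold uniformly in the other parameters.

(a) $-1-o(1)\le\gamma(f)\le1+o(1)$. In particular,
$$\kappa(f)=\frac rs+(2+o(1))\frac{\log s}{\log\log s}.$$

(b) If $r/s=o(\log s/\log\log s)$, then $\gamma(f)\to-1$.

(c) If $r/s\ge3\log s/\log\log s$, then $\gamma(f)\to1$.

Keys whose sizes satisfy these estimates can be made in time polynomial in $n$.

**Proof** Put $L=\log s$. For a constant $\gamma$, let $x=x_\gamma=2L/(\log L-\log\log L+\gamma)$. Then $\log x=1+\log L-\log\log L+o(1)$, so
$$\frac x2\log x=L+(1-\gamma+o(1))\frac x2.\tag{9}$$
For constants $\gamma<\gamma'$ we have $x_\gamma-x_{\gamma'}=\Theta(L/\log^2L)$. Additive errors $O(\log L)$ in the size of a key therefore do not affect the claims.

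*Lower bounds on $\kappa(f)$.* Suppose $\kappa(f)\le r/s+x$. The matrix of Proposition 3 has degree $s$, width $\rho=(r+1)/s$ and excess at most $x$. Theorem 1(b) gives
$$L\le\frac x2\log x+O(\log x).$$
For $\gamma>1$ and large $s$, this contradicts (9). Hence $\gamma(f)\le1+o(1)$.

In case (b) we have $\rho=o(x)$, and the matrix has at most $x+\rho$ rows. Theorem 1(a) gives
$$L\le\frac x2\log\frac{x+\rho}4+\frac\rho2\log\Big(1+\frac x\rho\Big)+O(\log x)=\frac x2\log x-x+o(x).$$
For $\gamma>-1$ and large $s$, this contradicts (9). Hence $\gamma(f)\le-1+o(1)$ in this case.

*Upper bounds on $\kappa(f)$.* Either take $\sigma=2$ and fix $\gamma<-1$, or take $\sigma=1$ and fix $\gamma<1$. Let $m=\lceil x\rceil$, and let $A$ be the matrix of Proposition 6. By (9), for large $s$ every nonzero integer solution of $Au=0$ has $\|u\|_1\ge s$.

The system $Az=0$ is equivalent to $Az\le0$ together with the single equation $\mathbf 1^{\mathsf T}Az=0$. We express the latter with small coefficients. Put $e=\lfloor\log m\rfloor$ and write $\mathbf 1^{\mathsf T}A=\sum_{b=0}^e2^ba_b$ with $\{0,\pm1\}$ vectors $a_b$. Add unknowns $y_b,y_b'$ for $0\le b\le e$, and the equations
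$$y'_b=y_b,\qquad y_e=a_e\cdot z,\qquad y_b=y_{b+1}+y'_{b+1}+a_b\cdot z\ \ (b<e),\qquad y_0=0.$$
They determine the new unknowns from $z$, and they are solvable exactly when $\mathbf 1^{\mathsf T}Az=0$. Write each as two inequalities and append them to $Az\le0$. The resulting matrix $C$ has $m+O(\log m)$ rows and columns, and satisfies the hypothesis of Theorem 2.

For $\sigma=2$, apply Theorem 2 with $p=m$ and $q=O(\log m)$. This gives $\kappa(f)\le r/s+m+O(\log m)$. Hence $\gamma(f)\ge-1-o(1)$ in all cases.

For $\sigma=1$, apply it with $p=0$ and $q=m+O(\log m)$. In case (c) we have $q\le r/s$ for large $s$, so again $\kappa(f)\le r/s+m+O(\log m)$. Hence $\gamma(f)\ge1-o(1)$ in this case.

To make the key, try both values of $\sigma$ and every $m\le n$ for which $A$ is defined. Retain the systems whose primitive integer solution has $\|u\|_1\ge s$. Output the smallest of the keys given by Theorem 2 and Proposition 2. □

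### 4.4 Typical and average concepts

**Corollary 1** As $n\to\infty$, the following hold.

(a) The majority function of $n$ variables, and all but a fraction $o(1)$ of the members of $\mathcal T_n$, have
$$\kappa(f)=\frac{2\log n}{\log\log n-\log\log\log n-1+o(1)}.$$

(b) The average of $\kappa$ over $\mathcal T_n$ is $2\ln n+(2+o(1))\log n/\log\log n$.

**Proof** The two constants have keys of size 1 and may be ignored. The other members correspond bijectively to the pairs $(J,k)$ with $1\le k\le|J|$. For a uniformly chosen pair, $r-1$ is binomial with parameters $n-1$ and $1/2$. Given $r$, the threshold $k$ is uniform on $\{1,\ldots,r\}$.

Hence $s\ge n/\log\log n$ with probability $1-o(1)$. Majority also satisfies this inequality. It implies $r/s\le\log\log n$ and $\log s=\log n-O(\log\log\log n)$, so (a) follows from Theorem 3(b).

Given $r$, the mean of $r/s$ is
$$\sum_{k=1}^r\frac1{\min(k,r-k+1)}=2\ln r+O(1).$$
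Its overall mean is therefore $2\ln n+O(1)$. By Theorem 3(a), and by Proposition 2 for bounded $s$, the difference $\kappa(f)-r/s$ always lies between $0$ and $O(\log n/\log\log n)$. It equals $(2+o(1))\log n/\log\log n$ with probability $1-o(1)$. This proves (b). □

These small keys depend on the exact choice of class in [17]. They disappear as soon as the weight 2 is admitted. The argument is a standard count, and the same jump is known for coins of three possible weights [2].

**Proposition 7** In the class of threshold functions with weights in $\{0,1,2\}$, every key to $f$ has size at least $r/\log(r+1)$.

**Proof** Suppose there are $m$ examples and $(r+1)^m<2^r$. Then two distinct sets $U,V\subseteq J$ satisfy $|x\cap U|=|x\cap V|$ for every example $x$. We may assume $V\not\subseteq U$. The function with weights $\mathbf 1_J+\mathbf 1_U-\mathbf 1_V$ and threshold $k$ agrees with $f$ on the examples. It ignores the variables of $V\setminus U$, so it differs from $f$. □

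## 5 Conclusion

To teach a zero-one threshold function, a teacher must cover the relevant variables and must also rule out every proper subset of them. The first task costs $r/s$ examples and the second costs $(2+o(1))\log s/\log\log s$ more. Conjunctions and disjunctions of $r$ variables need $r+1$ examples, while almost all concepts in the class need $o(\log n)$.

One finer point is left open. When $r/s\sim2\theta\log s/\log\log s$ with a constant $0<\theta<1$, we have confined $\gamma(f)$ asymptotically to $[-1,1]$, but have not determined its value.
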